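# Exact Comptonization by Maxwell-Jüttner electrons in expected time independent of the optical depth

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A photon released deep inside a homogeneous ball or slab of Maxwell-Jüttner electrons is scattered about $\tau^2$ times before it escapes, where $\tau$ is the optical depth. For unpolarized Klein-Nishina scattering without absorption, we generate its exit point, direction and energy exactly, in expected time $O(1+\alpha k+\log^+(1/(\alpha k)))$. Here $k$ is the initial photon energy and $1/\alpha\le1$ is the temperature, both in units of the electron rest energy. The bound is uniform over all optical depths, all starting points and all such temperatures. Time is counted in operations on real numbers.

KEYWORDS AND PHRASES. Random variate generation. Expected time analysis. Maxwell-Jüttner distribution. Compton scattering. Radiative transfer. Bernoulli factory.

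MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 65C10. Secondary 65C05, 85A25.

## 1. Introduction

In a gas of temperature $\theta=1/\alpha$, the momentum $p\in\mathbb R^3$ of an electron has the Maxwell-Jüttner density
$$\frac{\alpha}{4\pi K_2(\alpha)}e^{-\alpha\gamma},\qquad\gamma=\sqrt{1+|p|^2},$$
where the electron mass and the speed of light are one. Devroye (2025) generates $|p|$ in expected time that is bounded over all temperatures and dimensions. The early generators of Pozdnyakov, Sobol and Sunyaev (1977, 1983) and of Canfield, Howard and Liang (1987) were parts of a larger computation: finding the radiation that leaves a cloud of such electrons. A uniformly fast generator for $p$ bounds the cost of one collision. We bound the cost of the whole escape.

The cloud $\Omega$ is an open ball of radius $\tau$ or an open slab of thickness $2\tau$, measured in Thomson mean free paths. The *depth* of a point is its distance to $\partial\Omega$. A photon has position $x$, direction $\omega\in S^2$ and energy $k>0$. It flies straight, and meets trial collisions at rate one per unit length.

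In a trial, $p$ has density proportional to $(1-\beta\cdot\omega)e^{-\alpha\gamma}$, where $\beta=p/\gamma$. In the rest frame of this electron the photon has energy $\kappa=k\gamma(1-\beta\cdot\omega)$. A new direction is drawn in that frame with density $\frac34(1+\cos^2\Theta)$, where $\Theta$ is the deflection. (Densities on $S^2$ refer to the uniform probability $d\omega$.) Put
$$r=\frac1{1+\kappa(1-\cos\Theta)},\qquad X=r+\frac1r-\sin^2\Theta\ge1.$$
The trial is accepted with probability $r^2X/(1+\cos^2\Theta)$, a number in $[r^2,r]$. The photon then takes the new direction and the rest frame energy $r\kappa$. A rejected trial changes nothing.

This is the Klein-Nishina law. Equivalently, with $p$ Maxwell-Jüttner, $\omega'$ uniform and $\mu=\omega\cdot\omega'$, the photon scatters into $(\omega',k')$ at rate $J$, where
$$J=\frac{3(1-\beta\cdot\omega)r^2X}{4\gamma^2(1-\beta\cdot\omega')^2},\qquad k'=\frac{k(1-\beta\cdot\omega)}{1-\beta\cdot\omega'+k(1-\mu)/\gamma}.\tag1$$
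By detailed balance, collisions are reversible for the Wien measure $k^2e^{-\alpha k}\,dk\,d\omega$ (Pomraning, 1973).

The *exit law* is the law of $(x,\omega,k)$ when the photon reaches $\partial\Omega$. Our aim is to generate it exactly, for $\alpha\ge1$ (temperatures up to 511 keV), in expected time $O(1+\alpha k+\log^+(1/(\alpha k)))$. For a black body source at the temperature of the gas, this is an absolute constant. As in Devroye (1986), real arithmetic, comparisons, elementary functions and uniform variates take unit time. No tables, quadratures or transport coefficients are used.

There are two obstacles. Diffusion approximations are not exact, and they are worst near the boundary. Moreover, in a cool gas the energy needs about $\alpha$ collisions to relax (Kompaneets, 1957), so there is no mixing rate that is uniform in $\alpha$. We replace the law of the photon by another law that has the same exit law, has a fixed fraction of its mass near the boundary, and can be sampled by rejection. The construction is used first for single collisions, and then for whole relaxation cycles of the energy.

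Exact Comptonization codes, from those cited above to that of Dolence et al. (2009), follow every collision. The accelerations of Fleck and Canfield (1984), Densmore et al. (2007) and Min et al. (2009) replace transport by diffusion. Krieger and Wolf (2020) use tables of previously simulated flights. The walk on spheres of Muller (1956) is for Brownian motion, and needs a logarithmic number of steps to approach the boundary. Devroye (1988) generates certain sums of independent variables in constant expected time. We know of no earlier exact generator for the exit law whose cost is bounded in $\tau$, even at one fixed temperature.

Several of our tools are old. Replacing a measure without changing its exit law is balayage; see Rost (1971). We also use the splitting of Nummelin (1978), diffusion correctors as in Larsen and Keller (1974), and importance sampling guided by a Lyapunov function as in Blanchet and Glynn (2008).

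## 2. Moves and weights

Throughout, $\alpha\ge1$. The positive constants $c,C$ never depend on $\tau$, $\alpha$ or the state of the photon. They may depend on the parameters $B$, $b$ or $M$ of a statement. A procedure is *cheap* if its expected time is at most $C$.

Let $H(x,\omega,k)$ be the probability that the photon leaves $\Omega$ with its state in a given Borel set. A *move* is a random change of state that preserves the expectation of every such $H$. Following the photon up to a randomized stopping time, no later than its exit, is a move. By bounded martingale convergence, so is any sequence of moves that halts almost surely. A move that always ends with the exit of the photon therefore generates the exit law.

A *weighted sampler* for a measure $\pi$ returns a point $Z$ and a weight $W\ge0$ with $\mathbb E\,Wf(Z)=\int f\,d\pi$ for all $f\ge0$. Suppose that $\pi$ is a probability, the sampler is cheap, and $W\le C$. Then accepting with probability $W/C$ is a cheap generator for $\pi$.

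We need the following theorem of Huber (2016), which builds on Nacu and Peres (2005). Given $C>1$, $\epsilon>0$ and coins of unknown bias $q\le(1-\epsilon)/C$, a coin of bias $Cq$ can be produced from at most $9.5\,C/\epsilon$ flips on average, with proportional work. It has three consequences.

**(a)** If $|Z|\le L$ and $\mathbb EZ\ge\epsilon L$, with $L$ and $\epsilon$ known, then an average of $O(1/\epsilon)$ copies of $Z$ yield a $\{0,L\}$-valued variable with the same mean. Indeed, double a coin of bias $(1-\mathbb EZ/L)/2$ and take its complement.

**(b)** Suppose that $\pi$ has mass at most $1-\epsilon$ and has a cheap weighted sampler with $W\le C$. Then we can sample $\pi$ in expected time $O(C/\epsilon)$, returning nothing with the missing probability. Apply Huber's algorithm to the acceptance coins, and if it outputs one, return the first accepted point. Such a point exists, because the algorithm is correct at $q=0$. Given the coins, its law is $\pi$ normalized.

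**(c)** Put $\zeta=1+\alpha(\gamma-1)$. The Maxwell-Jüttner law has a cheap weighted sampler with
$$W\le Ce^{-\zeta/2}.\tag2$$
Draw $p$ with parameter $\alpha/2$ by the method of Devroye (2025). The likelihood ratio is $e^{-(\zeta-1)/2}/q$, where $q$ is the mean of the numerator. The substitution $p\mapsto2p$ shows that $q\ge1/8$. If $\mathbb P\{G=j\}=\frac1{16}(\frac{15}{16})^j$ for $j\ge0$, then $1/q=16\,\mathbb E(\frac{16}{15}(1-q))^G$. Huber's algorithm thus gives an independent unbiased estimate of $1/q$ with values in $\{0,16\}$.

The flux factor $1-\beta\cdot\omega$ is obtained by reversing $p$ with probability $(\beta\cdot\omega)_+$, as in Zenitani (2015). By (2), each moment of $\zeta$ is bounded uniformly in $\alpha$. Also $\gamma\le\zeta$ and $|p|\le\sqrt{2\theta}\,\zeta$.

## 3. Collisions

Define
$$\sigma=\sigma(k)=\sqrt\theta\,(1+\alpha k),\qquad\Lambda=\Lambda(k)=1+M_0\alpha k+\log^+(\theta/k).$$
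We write $\delta\Lambda$ for the change of $\Lambda$ in a trial or a move.

LEMMA 1. *There are constants $M_0$, $A_0$ and $\sigma_1\ge1$ such that in one trial:*

*(i) $\delta\Lambda\le C\zeta$ and $|\delta\Lambda|\le C(1+\sigma)^2\zeta^3$;*

*(ii) $\mathbb E\,\delta\Lambda\le-c\min(\sigma^2,1)$ if $\alpha k\notin[1/A_0,A_0]$;*

*(iii) $24\,\mathbb E(\delta\Lambda)_+\le\mathbb E(\delta\Lambda)_-$ if $\sigma>\sigma_1$.*

Proof. Conservation of energy and (1) give
$$k'\le k+\gamma-1,\quad k'\le4\gamma^2k,\quad\frac1{k'}\le4\gamma^2\Big(\frac1k+1\Big),\quad|k'-k|\le4\gamma^2k(|\beta|+k).\tag3$$
These imply (i).

Averaged over the azimuth in the rest frame, an accepted trial changes $k$ by $(1-r)(\gamma-k-k/\kappa)$. Let $S(\kappa)$ be the spherical mean of $\frac34(1-r)r^2X$. Then, with $p$ Maxwell-Jüttner on the right,
$$\mathbb E(k'-k)=\mathbb E\Big\{S(\kappa)\Big(\frac{|p|^2}\gamma-p\cdot\omega-k(1-\beta\cdot\omega)\Big)\Big\}.$$
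Since $r^2X=r(1+r^2-r\sin^2\Theta)$, we have $c\kappa/(1+\kappa)^2\le S(\kappa)\le C\kappa$, and $\log S$ is a Lipschitz function of $\log\kappa$. Hence $|S(\kappa)/S(k)-1|\le C\sqrt\theta\,\zeta^C$, and $S(\kappa)/S(k)\ge c$ when $\gamma\le C$. As $\mathbb E\,p\cdot\omega=0$,
$$\mathbb E(k'-k)\le S(k)(C\theta-ck).\tag4$$

Suppose that $\alpha k\ge A_0$, with $A_0\ge4$ large. By (4), $\alpha\,\mathbb E(k'-k)\le-c\alpha\min(k^2,1)$. By (3), $\log^+(\theta/k')\le\gamma^2-1+4\gamma^2\theta$, whose mean is at most $C\theta\le C\alpha\min(k^2,1)$. So we can fix $M_0$ such that
$$\mathbb E\,\delta\Lambda\le-\alpha\min(k^2,1)\le-\tfrac14\min(\sigma^2,1).$$
The acceptance probability is at most $\sqrt r$, so $\mathbb E(\delta\Lambda)_+\le C/\sqrt{1+k}$. Now (iii) follows, because $\alpha\min(k^2,1)\sqrt{1+k}\to\infty$ as $\sigma\to\infty$.

Suppose next that $\alpha k\le1/A_0$. If $n'$ is the new direction in the rest frame, then
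$$\mathbb E\log(k'/k)=\mathbb E\log(\kappa/k)+\mathbb E\log(\gamma(1+\beta\cdot n'))+O(k),$$
since $1-r\le2\kappa$. Pairing $n'$ with $-n'$ shows that the second term is nonnegative. The first is at least $\mathbb E\log\gamma$, by Jensen's inequality for $(1-\beta\cdot\omega)\log(1-\beta\cdot\omega)$. The density of $\alpha(\gamma-1)$ is $e^{-z}$ times an increasing function, so $\mathbb E\log\gamma\ge c\theta$. Finally, $\log^+(k'/\theta)\le4(\gamma^2-1)/A_0$ by (3). Together with (4),
$$\mathbb E\,\delta\Lambda\le-c\theta+C(1+M_0)\theta/A_0.$$
Increasing $A_0$ completes (ii). □

LEMMA 2 (spreading). *Let $B\ge1$. Suppose that $\sigma\le B$ and that the depth exceeds $13B$. We can follow the photon for a distance of at most $13B$ and at most three trials, and declare success with probability at least $c$. Given success, $(x',\log k',\omega')$ is uniform on*
$$\{|x'-x|\le B\}\times\{|\log(k'/k)|\le B\sqrt\theta\}\times S^2.$$
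*Before each trial, $\log k$ has changed by at most $C\sqrt\theta$.*

Proof. Mark an accepted trial with probability $1/X$. By (1), marked outcomes $(k',\omega')$ have density
$$\frac{3k'}{4k}\,\mathbb E\Big\{\gamma^{-1}\delta_0\big(\gamma(k-k')-p\cdot Q-kk'(1-\mu)\big)\Big\},\qquad Q=k\omega-k'\omega',$$
where $\delta_0$ is Dirac's function. Put
$$\sinh\phi_1=\frac{k'-k}{\sqrt{kk'}\,|\omega-\omega'|},\qquad\sinh\phi_2=\tfrac12\sqrt{kk'}\,|\omega-\omega'|.$$
The mean of the Dirac factor over the direction of $p$ is $1/(2|p||Q|)$ if $\gamma\ge\cosh(\phi_1+\phi_2)$, and zero otherwise. So $(\log k',\omega')$ has density
$$\frac{3\,(k'/k)^{3/2}\,e^{-\alpha\cosh(\phi_1+\phi_2)}}{8K_2(\alpha)\,|\omega-\omega'|\cosh\phi_1}.\tag5$$
This computation is classical; compare Kershaw, Prasad and Beason (1986).

Fix a constant $B'$. If $\sigma\le C$ and $|\log(k'/k)|\le B'\sqrt\theta\,|\omega-\omega'|$, then $\phi_1,\phi_2=O(\sqrt\theta)$. As $e^\alpha K_2(\alpha)\asymp\sqrt\theta$, the density (5) is then at least $c/(\sqrt\theta\,|\omega-\omega'|)$. A second thinning therefore keeps a trial with a probability that is at least $c$ and does not depend on the state. In a kept trial, $\omega'$ is uniform and
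$$\log(k'/k)=B'\sqrt\theta\,|\omega-\omega'|\,U,$$
with $U$ independent and uniform on $[-1,1]$. The thinning needs (5) only up to its constant factor.

Require three kept trials, with $B'=1,\,B+4,\,1$, preceded by flights of lengths $t_0\le1$, $t_1\in[4B,5B]$ and $t_2\le7B$. Stop with failure as soon as a requirement is violated. Let $\omega_i,U_i$ belong to the $i$-th trial, and condition on everything except $t_2,\omega_2,U_2$.

For $x'$ in the target ball, the vector $t_2\omega_2=x'-x-t_0\omega-t_1\omega_1$ has $2B\le t_2\le7B$ and $\omega_1\cdot\omega_2\le0$. So on the whole target, $(x',\log k')$ has a conditional density proportional to $e^{-t_2}t_2^{-2}|\omega_1-\omega_2|^{-1}$, and this density is at least $c/\sqrt\theta$. A last thinning makes it constant. □

## 4. A long jump

Let $n\in\{3,4\}$, and write $z=(z_1,z_\perp)\in\mathbb R^n$. The first three coordinates are spatial. Let $K$ be a large integer, and let $R$ be large compared with $K$.

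We use two shapes. The *round* shape is $g=0$. The *fitted* shape, for $R\le\tau/10$, is
$$g(z_\perp)=\chi\Big(\frac{|z_\perp|}{2R}\Big)\psi(z_2,z_3)-\chi\Big(\frac{4|z_\perp|}R\Big)\Big(R-\sqrt{R^2-|z_\perp|^2}\Big).$$
Here $\psi=\tau-\sqrt{\tau^2-z_2^2-z_3^2}$ for the ball, and $\psi=0$ for the slab. The cutoff $\chi$ is a fixed decreasing $C^3$ piecewise polynomial, equal to one on $[0,1]$ and to zero on $[2,\infty)$. For both shapes, $g(0)=0$, $\nabla g(0)=0$, and $|\nabla^jg|\le CR^{1-j}$ for $j\le3$.

Set $\bar z=(z_1-g(z_\perp),z_\perp)$, $\rho=\sqrt{K^2+|\bar z|^2}$ and $t=R-\rho$. Define
$$v(\rho)=\rho^{1-n}\Big(1+\frac K\rho\Big)\Big(1+\frac\rho R\Big)^{-K}\Big(2+\frac t{\sqrt{K^2+t^2}}\Big),\qquad s(\rho)=\frac1{\rho^2}+\frac1R+\frac K{(K+|t|)^3},$$
$$F(z)=\int_\rho^Rv,\qquad h(z)=v(\rho)s(\rho).$$
The integral is elementary. The function $F$ is a Green function, modified so as to be strictly subharmonic away from its pole, and $h$ will be the envelope for rejection. Given a vector $a=a(\omega)$ with $|a|\le1$, put
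$$\widetilde F=F-a\cdot\nabla F+\tfrac{10}9(a\cdot\nabla)^2F,\qquad u=\max(\widetilde F,0).$$

LEMMA 3. *For large $K$ and $R\ge R_0(K)$, the following hold with constants that do not depend on $K$.*

*(i) If $\rho(z)\le2R$, then $|\nabla F(z)|+|\nabla^2F(z)|\le CRh(z)$, and $|\nabla^3F(z+\xi)|\le C(1+|\xi|)^7h(z)$ for all $\xi$.*

*(ii) $cKh\le\Delta F\le CKh$ where $K^2\le\rho\le2R$.*

*(iii) $\widetilde F>0$ where $t\ge K$, and $\widetilde F<0$ where $t\le-K$.*

*(iv) If $t(z)\ge-K$, $N\ge1+|\xi|$ and $N\ge\lambda(K+|t(z)|)$, then $|\widetilde F(z+\xi,\omega')|\le C\lambda^{-4}N^9h(z)$.*

*(v) The measure $h\,dz$ on $\{\rho\le2R\}$ has a cheap weighted sampler with bounded weights.*

Proof. Every factor of $v$ decreases, and
$$-\big(\log(\rho^{n-1}v)\big)'=\frac K{\rho(\rho+K)}+\frac K{R+\rho}+\frac{K^2(K^2+t^2)^{-3/2}}{2+t/\sqrt{K^2+t^2}}.\tag6$$
For $\rho\le2R$, this lies between $cKs$ and $CKs$. For $R\ge K^2$ and all $\rho\ge K$, formula (6) and its derivative give $|v'|\le Cv\sqrt s$ and $|v''|\le Cvs$. Also $s\le3/K^2$ and $|\nabla^j\rho|\le C(1/\rho+1/R)^{j-1}$. Therefore
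$$|\nabla^jF|\le Cvs^{(j-1)/2},\qquad j=1,2,3.$$
If $\rho(z)\le2R$ and $R\ge K3^K$, a comparison factor by factor gives
$$v(z+\xi)\le C(1+|\xi|)^4v(z),\qquad s(z+\xi)\le C(1+|\xi|)^3s(z).\tag7$$
This proves (i).

The Jacobian of $z\mapsto\bar z$ is $I+O(\rho/R)$, and it has a bounded inverse. So in the range of (ii), $|\nabla\rho|\ge c$ and
$$\Delta\rho=(n-1)|\nabla\rho|^2/\rho+O(K^2/\rho^3+1/R).$$
Thus $\Delta F$ is $v|\nabla\rho|^2$ times (6), plus $O(h)$. This proves (ii).

Since $|v'|\le Cv/K$, we have $F\ge cKv$ where $t\ge K$. Where $t\le-K$, we have $F\le-Kv$. As $|\widetilde F-F|\le Cv$, (iii) follows.

By (7), $|\widetilde F(z+\xi,\omega')|\le C(K+|t|)N^5v(z)$ when $t=t(z)\ge-K$. Since $h\ge v/(K+|t|)^3$, this gives (iv).

For (v), draw $\rho$ with density proportional to $s$ on $[K,2R]$, and give $\bar z$ a uniform direction. The shear preserves volume, and $\rho^{n-1}v$ and $\int_K^{2R}s$ are bounded. □

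Suppose now that states of the photon are labeled by pairs $(z,\omega)$. The label $z$ moves with velocity $a(\omega)$, and the pair makes jumps that preserve a measure $m(z)\,dz\,d\omega$. The function $m$ is explicit, and $a\cdot\nabla m=0$. In addition, some jumps may be *diverted*: they are abandoned on the way, and leave the photon in some other state. We make three assumptions on $\{\rho\le2R\}$, with one constant $M$.

**(A1)** We have $1/M\le m\le M$. At each point there are cheap weighted samplers for the rate of jumps that leave it (*forward*) and, relative to $m$, of jumps that enter it (*backward*). Each returns the other end $(z+\xi,\omega')$, a size $N\ge1+|\xi|$, a weight $W\le MN^{-10}$, and the diversion, if any.

In terms of the backward sampler, define
$$\mathcal Lu=-a\cdot\nabla u+\mathbb E\,W\big(u(z+\xi,\omega')-u(z,\omega)\big),\qquad\mathcal Nu=\mathbb E\,Wu(z+\xi,\omega')1_{\rm diverted}.$$

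**(A2)** For some $D\ge1/M$, which need not be known, $|\mathcal L\widetilde F-D\Delta F|\le Mh$. Moreover, $\mathcal L\widetilde F$ has a cheap unbiased estimate that is bounded in absolute value by $M(|\Delta F|+h)$.

**(A3)** A jump with an end $z$ at which $t(z)\ge-K$ can be diverted only if $N\ge(K+|t(z)|)/M$.

Let $\mathcal Du$ be the rate of change of the measure $um\,dz\,d\omega$. It consists of $(\mathcal Lu-\mathcal Nu)m\,dz\,d\omega$ and the mass deposited by diverted jumps. Its total mass is zero.

PROPOSITION 4. *For every $M$ there are $K$, $R_0$ and $\epsilon>0$ with the following property. Let $R\ge R_0$, and assume (A1)–(A3). Let $f$ be the uniform law on $T\times S^2$, for an explicit set $T$ with $\{|z|\le2K^2\}\subset T\subset\{|z|\le6K^2\}$. Then*
$$\pi=f+\epsilon\,\mathcal Du$$
*is a probability measure, and it has a cheap weighted sampler with bounded weights.*

*Furthermore, $\pi$ is the sum of an explicit part $c\,h\,1_{t\ge K}\,dz\,d\omega$ and a nonnegative rest, and the sampler reports which part it used. An outcome that is diverted or has $t<-K$ comes from one forward jump, and its weight is at most $CN^9W$.*

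Proof. Consider first the mass that jumps carry from $\{\widetilde F>0\}$ to $\{\widetilde F\le0\}$, together with all diverted mass. This part of $\pi$ is nonnegative. By Lemma 3(iii), a jump between these two sets has $N\ge c(K+|t|)/K$, where $t$ is taken at the end with $\widetilde F>0$.

Draw $(z,\omega)$ by Lemma 3(v), and make a forward jump. If it is of one of the two kinds just described, multiply the weight by $\epsilon muW/h$. Otherwise set the weight to zero. By (A3) and Lemma 3(iv), the result is at most $CN^9W$.

What remains of $\pi$ lives on $\{\widetilde F>0\}$, and has density
$$G=f+\epsilon m\Big(\mathcal L\widetilde F-\mathcal Nu+\mathbb E\,W\big(\widetilde F(z+\xi,\omega')\big)_-\Big).$$
The last term is nonnegative. By (A3) and Lemma 3(iv), $\mathcal Nu\le CM^5h$, where $C$ does not depend on $K$. So where $\rho\ge K^2$, (A2) and Lemma 3(ii) give
$$\mathcal L\widetilde F-\mathcal Nu\ge(cK/M-M-CM^5)h\ge h,$$
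once $K$ is large. Fix this $K$.

The core $\{\rho<K^2\}$ lies in $T$. There $f\ge c$, while $h$, $\mathcal L\widetilde F$ and $\mathcal Nu$ are bounded. Hence a small constant $\epsilon$ makes $G\ge2ch$ on all of $\{\widetilde F>0\}$.

By (A2) and Lemma 3(iv), each term of $G$ has a cheap unbiased estimate bounded by $Ch$. Now (a) gives an unbiased estimate of $G-ch1_{t\ge K}$ with values in $[0,Ch]$. Lemma 3(v) turns it into a weighted sampler, and also handles the explicit part. Choose one of the three parts uniformly at random, and triple the weight. □

**Descents.** Let the origin have a large depth $d$, with a nearest boundary point on the negative $z_1$-axis. A *descent* is the jump of Proposition 4 with $R=d-10K$. It uses the round shape if $d>\tau/10$, and the fitted shape otherwise. We claim that
$$\text{every }z\text{ with }t\ge-K\text{ has depth at least }(K+|t|)/2.\tag8$$
For the round shape, the depth is at least $10K+t$. For the fitted shape, the height $z_1+d-\psi$ above the boundary is a convex combination of
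$$10K+\bar z_1+R\qquad\text{and}\qquad10K+\bar z_1+\sqrt{R^2-|z_\perp|^2},$$
where the second occurs only for $|z_\perp|\le R/2$. Both are at least $8K+t$. Since $d\le\tau/10$, the depth lies between half the height and the height. This proves (8).

The descent *succeeds* if it ends with $K\le t\le2K$ and with $\bar z$ within angle $1/5$ of the negative $z_1$-axis. The explicit part gives this event probability at least $c$. After a success, the depth is at most $d/10\le\tau/10$ in the round case. In the fitted case it is at most $13K$, because the height is then the second expression above. So at most two successful descents lead from any depth to a bounded one.

## 5. Jumps made of collisions

Let the photon be at $x_0$ with energy $k_0$, and let $R\le B/\sigma(k_0)$. Take $n=4$, $a=(\omega,0)$ and
$$z=(x-x_0,y),\qquad y=\frac{\log(k/k_0)}{\sqrt{3\theta}},\qquad m=(k/k_0)^3e^{-\alpha(k-k_0)}.$$
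The jumps are the collisions, and none is diverted. We verify (A1) and (A2) with an $M$ that depends only on $B$.

On $\{\rho\le2R\}$ we have $|\log(k/k_0)|\le C/(1+\alpha k_0)$. So there
$$k\asymp k_0,\qquad m\asymp1,\qquad|\Lambda(k)-\Lambda(k_0)|\le C,\qquad\sqrt\theta+k/\sqrt\theta=\sigma(k)\le C/R.\tag9$$
Put $w=p/\sqrt{\theta\gamma}$. Then $\mathbb Ew=0$, and integration by parts gives $\mathbb E\,ww^T=I$ exactly.

The derivatives of $J$ and $\log(k'/k)$ in $p$ and $k$ are bounded by powers of $\gamma$. Let $\eta$ be the change of $y$ in a collision. Expanding (1) and using (9), we get
$$\eta=\eta_0+O(\zeta^C/R),\quad\eta_0=\frac{w\cdot(\omega'-\omega)}{\sqrt3},\qquad J=J_0+O(\zeta^C/R),\quad J_0=\tfrac34(1+\mu^2).$$
Draw $p$ as in (2), draw $\omega'$ uniformly, and multiply the weight by $J$. Then $W\le Ce^{-\zeta/3}$, while $N=1+|\eta|\le C\zeta^C$. By reversibility, this sampler is both forward and backward. So (A1) holds.

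Write $\partial_\omega=\omega\cdot\nabla_x$. By Taylor's theorem and Lemma 3(i), $J$ times the increment of $\widetilde F$ equals $J_0P+O(h\zeta^C)$, where
$$P=\eta_0F_y+\tfrac12\eta_0^2F_{yy}-(\partial_{\omega'}-\partial_\omega)F-\eta_0\partial_{\omega'}F_y+\tfrac{10}9(\partial_{\omega'}^2-\partial_\omega^2)F.$$
We have $\mathbb EJ_0=1$, $\mathbb EJ_0\omega'=0$ and $\mathbb EJ_0\omega'\omega'^T=\frac3{10}I+\frac1{10}\omega\omega^T$. Therefore
$$\mathbb EJ_0P=\tfrac13\Delta F+\partial_\omega F-\partial_\omega^2F,$$
where $\Delta$ is the Laplacian in $\mathbb R^4$. Adding $-\partial_\omega\widetilde F$ leaves $\frac13\Delta F-\frac{10}9\partial_\omega^3F$. This expression is explicit, and its last term is $O(h)$. The mean of the remainder $O(h\zeta^C)$ is estimated with one weighted electron. So (A2) holds with $D=1/3$.

Along lines in $\Omega$, the function $H$ satisfies $\partial_\omega H+\mathbb E\,J\big(H(x,\omega',k')-H\big)=0$. Suppose that the Lipschitz function $u$ is supported inside $\Omega$. Integration by parts and reversibility then give $\int H\,d(\mathcal Du)=0$. Hence the following is a move: apply Lemma 2 with parameter $4K^2$, and upon success replace the state by a sample from $\pi$. We call it a *collision jump*.

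Call a move *light* if it has a cheap weighted sampler with $W\le Ce^{-c(\delta\Lambda)_+}$. Spreading and collision jumps are light. Indeed, by (9), $\Lambda$ changes by a bounded amount except in at most four trials, each of which contributes at most $C\zeta$. When their electrons are drawn as in (2), each of them also contributes a factor of at most $Ce^{-c\zeta}$ to the weight.

We now build three moves.

LEMMA 5 (exit attempt). *If $\sigma\le B$ and the depth is at most $B/\sigma$, there is a light move in which the photon exits with probability at least $c$.*

Proof. Make at most two descents by collision jumps, skipping a descent when the depth is below the constant that it requires. They are moves by (8). By (9), the hypothesis still holds after a successful descent, with a larger constant $B$. So with probability at least $c$ we reach a state of bounded depth and bounded $\sigma$.

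From there, follow the photon up to its second trial or its exit. Suppose that the first trial comes within distance one, and turns the photon to within $60^\circ$ of the outward normal at the boundary point that was nearest. A free flight of bounded length then crosses the tangent plane at that point. By (5), this event or an earlier exit has probability at least $c$. □

Let $R_*\ge1$ be the threshold $R_0$ of collision jumps for $B=1$, taken large enough that these jumps stay within distance $2R$ of their start. A *stride* is defined as follows.

- If $\sigma\le1/R_*$, it is the round collision jump with $R=1/\sigma$. It needs depth at least $2/\sigma$.
- If $\sigma>1/R_*$, it follows the photon through its first trial, or for distance one, or to its exit, whichever comes first.

LEMMA 6. *Strides are light. There is a constant $A\ge3$ such that a stride in unbounded space has $\mathbb E\,\delta\Lambda\le-c$ when $\alpha k\notin[1/A,A]$. Also, $\mathbb E|\delta\Lambda|^{12}\le C$ when $\sigma\le\sigma_1$.*

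Proof. Lightness and the moment bound follow from the weights just described and Lemma 1(i). For the second kind of stride, the drift follows from Lemma 1(ii).

For the first kind, use (9) to choose $A$ so large that $\alpha k\notin[1/A_0,A_0]$ before each trial of the spreading, and on the support of $u$. By Lemma 1(ii), the spreading does not increase $\mathbb E\Lambda$. By reversibility, replacing $f$ by $\pi$ changes the mean of $\Lambda$ by
$$\epsilon\int u\,\mathbb E\{J(\Lambda(k')-\Lambda(k))\}\,m\,dz\,d\omega\le-\frac c{R^2}\int u\,dz\,d\omega\le-c.$$
The last step uses $u\ge cR^{-2}$ on $\{R/4\le\rho\le R/2\}$. The replacement takes place with probability at least $c$. □

Call the photon *thermal* if $1/A\le\alpha k\le A$. Let $\ell=\sqrt\alpha$, so that $1\le\sigma\ell\le1+A$ for a thermal photon. Let $\nu$ be the law under which $\omega$ is uniform and $\log(\alpha k)$ is independent and uniform on $[0,1]$.

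LEMMA 7 (reset). *Let $b\ge1$. A thermal photon of depth at least $C\ell$ has a light move that stays within distance $C\ell$ and succeeds with probability at least $c$. Given success, the displacement is uniform on the ball of radius $b\ell$, and $(\omega,k)$ is independent of it with law $\nu$.*

Proof. In the coordinates $z$, the target has volume at least $c\ell^4$. It lies in $\{|z|\le R/2\}$ for $R=2(b+1+\log A)\ell$, and $R\sigma\le C$.

If $R$ exceeds the corresponding threshold $R_0$, make a round collision jump. Its explicit part has density at least $cR^{-4}$ on the target, and we thin it to the uniform law there. Otherwise $\ell$ is bounded. The target is then a fixed fraction, at least, of the set in Lemma 2 for a large constant $B$, and we declare success if spreading succeeds and lands in the target. □

## 6. Jumps made of cycles

Collision jumps cover distances of order at most $\ell$. To go further, we apply Proposition 4 again, with $\ell$ as the unit of length.

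A *cycle* starts with $(\omega,k)$ drawn from $\nu$, in unbounded space. Each of its steps is a reset with $b=1$ if the photon is thermal, and a stride otherwise. It ends at the first successful reset. Choose $C_1\ge1$ such that every step moves the photon by less than $C_1$, and is a move in $\Omega$ at every depth of at least $C_1$. Let $\xi$ be the total displacement, let $I$ be the number of steps, and put $N=C_1(1+I)$.

Assumption (A1) requires that long cycles be oversampled. This is possible without knowing the law of a cycle.

LEMMA 8. *Cycles are almost surely finite. They have a cheap weighted sampler with $W\le CN^{-10}$, in which the largest value of $\Lambda$ has bounded mean.*

Proof. After $j$ steps, let $V_j=C_2\Lambda+C_3$ if the cycle is unfinished, and $V_j=0$ otherwise. Put $Y_j=C_4+j+V_j$. We choose $C_2,C_3,C_4$, in this order, such that
$$\mathbb E\{Y_{j+1}^q\mid\text{past}\}\le Y_j^q-Y_j^{q-1},\qquad j<I,\quad q\in\{10,12\}.\tag{10}$$
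Write $Y=Y_j$ and $Z=Y_{j+1}-Y_j$.

For a stride with $\sigma\le\sigma_1$, Lemma 6 gives $\mathbb EZ\le-2$ if $C_2$ is large. For a reset, the same holds if $C_3$ is large. In both cases $\mathbb E|Z|^{12}\le C$. The binomial theorem then gives (10) for large $C_4$.

For a stride with $\sigma>\sigma_1$, use instead
$$(Y+Z)^q-Y^q\le Y^{q-1}(qZ_+-Z_-)+CY^{q-2}(1+Z_+)^q.$$
By Lemma 1(ii) and (iii), $\mathbb E(qZ_+-Z_-)\le13-cC_2\le-2$ if $C_2$ is large. The moments of $Z_+$ are bounded by lightness, and (10) follows again.

Summing (10) with $q=12$ gives, conditionally on the start,
$$\mathbb E\sum_{j<I}Y_j^{11}\le Y_0^{12}\le C.\tag{11}$$
In particular, $I$ is finite.

Multiply the law of each step by $(Y_{j+1}/Y_j)^{10}$. By (10), the resulting measure has mass at most $1-1/Y_j$. By lightness, it has a cheap weighted sampler with bounded weights. So (b) samples it in expected time $O(Y_j)$.

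Run these tilted steps. If one of them returns nothing, set $W=0$. If the cycle ends, set $W=(Y_0/Y_I)^{10}\le CN^{-10}$. The factors telescope, so this is a weighted sampler for the cycle. Its expected time and the mean of its largest $\Lambda$ are both at most
$$C+C\,\mathbb E\sum_{j<I}(Y_j/Y_0)^{10}Y_j,$$
which is bounded by (11). □

Take $n=3$, $a=0$ and $m=1$ in Section 4. The label $z$ now stands for a photon at $x_0+\ell z$ with $(\omega,k)$ freshly drawn from $\nu$, and the second label plays no role. The jumps are the cycles. A cycle is diverted at the first step that would start at a depth below $C_1$. The backward sampler translates a cycle so that it ends at $z$. Lemma 8 gives (A1).

All steps of a cycle commute in law with rotations, so $\xi$ is isotropic. Its last increment is independent of the others and uniform on the unit ball. Hence $D=\mathbb E|\xi|^2/6\ge1/10$. By isotropy,
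$$W\Big(\tfrac16|\xi|^2\Delta F(z)+F(z+\xi)-F(z)-\xi\cdot\nabla F(z)-\tfrac12(\xi\cdot\nabla)^2F(z)\Big)$$
is an unbiased estimate of $\mathcal LF(z)$. By Lemma 3(i), the Taylor remainder in it is $O(N^{10}h)$. This proves (A2). For descents, (A3) follows from (8), because both ends of a diverted cycle have depth at most $N$. The constant $M$ is absolute, and hence so is $K$.

A cycle stopped at its diversion is a move. An undiverted cycle ends with $(\omega,k)$ of law $\nu$, independent of its path. Therefore $\int H\,d(\mathcal Du)=0$. So a reset with $b=2K^2$, followed upon success by the descent of Section 4, is a move. We call it a *cycle descent*. It is available to a thermal photon of depth at least $B_*\ell$ in the original units, where $B_*>13K$ is a constant.

After a cycle descent, $\mathbb E\Lambda\le C$. Indeed, resets are light, labeled outcomes are thermal, and diverted outcomes come with bounded weight from the sampler of Lemma 8.

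## 7. The algorithm

```
the algorithm for the escaping photon

input: cloud Ω, parameter α ≥ 1, state (x, ω, k) with x in Ω
       (d and σ always refer to the current state)
while the photon has not left Ω do
    if 1/A ≤ αk ≤ A then
        do the following in order, stopping at the first failure:
            if d ≥ B*√α, make a cycle descent
            if d ≥ B*√α, make a cycle descent
            make an exit attempt                  (Lemma 5)
    else if σ ≤ 1/R* and d < 2/σ then
        make an exit attempt                      (Lemma 5)
    else
        make a stride                             (Lemma 6)
return (x, ω, k)
```

THEOREM 1. *Let $\Omega$ be a ball or slab of any optical depth $\tau>0$, and let $\alpha\ge1$. For every initial state $(x,\omega,k)$, the output of the algorithm has exactly the exit law of the model in Section 1. The expected time is at most*
$$C\Big(1+\alpha k+\log^+\frac1{\alpha k}\Big),$$
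*where $C$ is an absolute constant.*

Proof. Every pass through the loop is a cheap move.

In the first branch, at most two successful cycle descents leave a thermal photon at a depth below $B_*\ell$. Lemma 5 applies there with $B=B_*(1+A)$. In the second branch it applies with $B=2$. So in both branches the photon exits with probability at least $c$, and $\mathbb E(\delta\Lambda)_+\le C$.

Define a potential that equals $\Lambda+C_5$ while the photon is in $\Omega$, and zero afterwards. For a large constant $C_5$, the first two branches lower its conditional mean by at least one. By Lemma 6, a stride lowers it by at least $c$, since an exit during the stride only lowers it further. The expected number of passes is therefore at most $C\Lambda(k)$, and the expected time obeys a bound of the same form.

In particular, the algorithm halts almost surely. It is thus a move that always ends with the exit of the photon, and its output has the exit law. □

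For a Planck or Wien source of temperature $\theta_0\le\theta$, averaging over $k$ gives expected time $O(1+\log(\theta/\theta_0))$.

The constants are large and have not been optimized, so Theorem 1 is a statement about complexity, and we make no claim about practical speed. The algorithm does not produce the escape time or the number of collisions. Temperatures above the electron rest energy and inhomogeneous clouds are not covered.
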